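\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathscr Y}
\newcommand{\ZZ}{\mathscr Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tow}[1]{\exp^{\circ #1}}

\title[Stable geometric attention for stochastic processes]{Stable Geometric Attention for Stochastic Processes:\\ The Cost is a Tower of Exponentials}
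\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A model that outputs stochastic processes needs a rule for interpolating between them, and that rule should be stable under perturbations of its inputs. We determine how stable such a rule can be in the adapted Wasserstein space of $[0,1]^d$-valued processes with $T\ge3$ time steps. Allow the interpolating paths to be longer than geodesics by any fixed factor and by an additive error $\eps$. Then the best Lipschitz constant is a tower of $T-2$ exponentials with $\Theta(\eps^{-d})$ at the top. Without additive error, the best modulus of continuity has order $(\log\cdots\log(1/\delta))^{-1/d}$, with $T-2$ logarithms. In particular, no rule is H\"older continuous. For $T=2$ and nearly geodesic paths, the optimal H\"older exponent is $2/(d+2)$. The lower bounds also apply to nearly optimal adapted barycenters, and to all mixing functions for geometric attention that are Lipschitz in their weights. They are proved by storing nested error-correcting codes in the filtration. The matching upper bounds come from a regularized bicausal transport problem. On processes with Lipschitz kernels, the same construction has a Lipschitz constant that is polynomial in $T$.
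\end{abstract}

\maketitle

\noindent\textbf{MSC:} Optimal Transportation (49Q22), Artificial Neural Networks and Deep Learning (68T07), Analysis on Metric Spaces (30L99), Prediction Theory (60G25).

\section{Introduction}

Many problems in mathematical finance, such as optimal stopping and hedging, depend both on the law of a process and on the way information about it is revealed. The adapted Wasserstein distance compares processes in both respects \cite{PP,BBP}. It is therefore a natural output geometry for a learning model that predicts the future evolution of a time series.

Acciaio, Kratsios and Pammer \cite{AKP} introduced \emph{geometric transformers} to approximate maps into spaces of this kind. The output layer, called \emph{geometric attention}, combines finitely many stored points by a \emph{mixing function}, with weights computed by a neural network. They propose two mixing functions for (adapted) Wasserstein spaces: convex combinations and barycenters. Neither is Lipschitz in the quadratic case. The curve $(1-s)\delta_0+s\delta_1$ has infinite speed, and barycenters can jump when the stored points move \cite{CDM}. Since the weights and the stored points are both learned, it is natural to ask whether a better mixing function exists.

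The question already arises with two stored points. We want to join any two processes by a path whose speed is comparable to their distance, so that nearby endpoints give nearby paths. Our main result can be summarized as follows.
\[
\begin{gathered}
\mbox{\textit{With $T\ge 3$ time steps and tolerance $\eps$, the best Lipschitz constant}}\\
\mbox{\textit{of such a rule is a tower of $T-2$ exponentials in $\eps^{-d}$.}}
\end{gathered}
\]
Table~\ref{tab} records the rates. The constants in the lower bound do not depend on $T$. Thus, at one fixed tolerance, the sensitivity of every rule eventually exceeds any fixed number of iterated exponentials of the horizon. No assumption is made on how the rule is parameterized or computed.

\begin{table}[ht]
\centering
\caption{Optimal stability for paths that are at most $\Lambda>1$ times as fast as geodesics. The first row assumes $\Lambda<\sqrt2$.}\label{tab}
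\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Horizon} & \textbf{Lipschitz constant, tolerance $\eps$} & \textbf{Modulus, tolerance $0$}\\
\midrule
$T=2$ & $\Theta(\eps^{-d/2})$ & $\Theta(\delta^{2/(d+2)})$\\
$T=3$ & $\exp(\Theta(\eps^{-d}))$ & $\Theta((\log\frac1\delta)^{-1/d})$\\
$T=4$ & $\exp\exp(\Theta(\eps^{-d}))$ & $\Theta((\log\log\frac1\delta)^{-1/d})$\\
$T\ge3$ & $\tow{(T-2)}(\Theta(\eps^{-d}))$ & $\Theta((\log^{\circ(T-2)}\frac1\delta)^{-1/d})$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound uses the fact that each time step exponentiates the number of distinguishable futures. These futures provide the coordinates of a cube of very high dimension. On this cube we label the atoms of two measures by an error-correcting code. A short path must, at some time, display the labels of both atoms that it matches. The code then magnifies a change of a few bits in the matching into a change of order one in the path. One layer of labels can be evaded by a detour of factor $\sqrt2$, and nesting $J$ layers raises this factor to $2^{J/2}$.

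The upper bound shows that stability costs only the square root of the logarithm of the branching needed to quantize the inputs. It therefore also tells us when the tower is absent. For empirical models and for processes with Lipschitz kernels, the Lipschitz constant is polynomial in $T$.

\subsection*{Stability in Optimal Transport}
For ordinary Wasserstein barycenters \cite{AC}, Carlier, Delalande and M\'erigot \cite{CDM} proved H\"older stability under regularity assumptions on the marginals; see \cite{HZ} for recent multi-marginal results. Stability under entropic regularization is studied in \cite{EN,CCL,Chi}. In the adapted setting, geodesics and barycenters are constructed in \cite{BBP,AKrP}, and entropic regularization is studied in \cite{EP}. Lipschitz barycenter maps are a hypothesis in part of the approximation theory of \cite{KLLHD}. The stability results above concern particular constructions. We optimize over all constructions, in the spirit of the Lipschitz algorithms of \cite{KY}. We know of no earlier lower bound of this kind for the adapted Wasserstein space.

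Several tools are borrowed. Iterated transport metrics and their entropy go back to Vershik's theory of filtrations \cite{Ver}. Andoni, Naor and Neiman \cite{ANN} showed that Wasserstein spaces contain very general discrete geometries. Our nested labels are inspired by concatenated codes \cite{For}, and we use the classical Gilbert--Varshamov and Johnson arguments. The upper bound uses the sup-convolution of Lasry and Lions \cite{LL}, which was applied to the squared Wasserstein distance in \cite{BL}, and a form of the performance difference identity of \cite{KL}.

\subsection*{Organization of Paper}
Section~\ref{s:pre} recalls adapted optimal transport. Section~\ref{s:main} states the main results. Section~\ref{s:att} applies them to geometric attention and gives examples. Section~\ref{s:disc} discusses what remains open, and Section~\ref{s:proofs} contains the proofs.

\section{Preliminaries}\label{s:pre}

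\subsection{Adapted Optimal Transport}
We write $\PP(\ZZ)$ for the probability measures with finite second moment on a Polish metric space $\ZZ$, and $\W$ for the quadratic Wasserstein distance. Products carry the $\ell^2$ product metric. Let $\Y_0$ be a single point, and set
\[
\ZZ_t=[0,1]^d\times\Y_{t-1},\qquad \Y_t=(\PP(\ZZ_t),\W),\qquad t\ge1 .
\]
A point of $\Y_T$ is the joint law of the first value of a process and of the conditional description of its remaining $T-1$ steps. We denote the metric of $\Y_T$ by $\AW$. By \cite{BBP}, $\Y_T$ is the Wasserstein space of filtered $[0,1]^d$-valued processes. It is the completion of $\PP([0,1]^{dT})$ under the adapted Wasserstein distance of order two.

We will use the convexity of $\W^2$ under mixtures. It implies that the map $\PP(\Y_T)\to\Y_T$, $\mu\mapsto\int y\,\mu(dy)$, is $1$-Lipschitz. The symbols $\tow k$ and $\log^{\circ k}$ denote $k$-fold iterates, and $\tow0$ is the identity.

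\subsection{Scenario Trees}\label{ss:trees}
A \emph{tree} is a finite rooted tree with all leaves at depth $T$. Each non-root node $i$ has a transition probability $p(i)>0$, and these sum to one over siblings. Let $P(i)$ be their product along the path to $i$. A \emph{process} $X$ assigns a vector $X(i)\in\R^d$ to each non-root node, and
\[
\|X\|^2=\sum_iP(i)|X(i)|^2 .
\]
Define $y_i=\sum_{i'}p(i')\delta_{(X(i'),y_{i'})}$ backwards from the leaves, where $i'$ runs over the children of $i$. The \emph{nested law} of $X$ is $[X]=y_{\rm root}$. Nested laws of $[0,1]^d$-valued processes on trees are dense in $\Y_T$. For processes on the same tree, $\AW([X],[X'])\le\|X-X'\|$.

A \emph{refinement} of a tree is a map $f$ from another tree onto it which preserves the root and the parent relation, and which sends the transition law at each node to the transition law at its image. Then $[X\circ f]=[X]$.

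Given processes $X,X'$ on two trees, choose for each pair of non-leaf nodes $(i,j)$ of equal depth a coupling of their transition laws that realizes $\W(y_i,y'_j)$. The pairs reached with positive probability form a common refinement, with projections $f,f'$. Backward induction gives
\begin{equation}\label{eq:common}
\|X\circ f-X'\circ f'\|=\AW([X],[X']).
\end{equation}
The \emph{quantization error} $e_N(y)$ is the distance from $y\in\Y_T$ to the nested laws of $[0,1]^d$-valued processes on trees with at most $N$ children per node.

\section{The Cost of Stable Interpolation}\label{s:main}

\subsection{Interpolations}
\begin{definition}[Interpolation]
Let $\Lambda\ge1$ and $\eps\ge0$. A \emph{$(\Lambda,\eps)$-interpolation} on a metric space $(\Y,d_\Y)$ assigns to each pair $(y^0,y^1)$ a curve $(\sigma_s(y^0,y^1))_{s\in[0,1]}$ from $y^0$ to $y^1$ with Lipschitz constant at most $\Lambda\, d_\Y(y^0,y^1)+\eps$. Its \emph{modulus} is
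\[
\omega_\sigma(\delta)=\sup\big\{d_\Y(\sigma_s(y^0,y^1),\sigma_s(\tilde y^0,\tilde y^1)):\ s\in[0,1],\ d_\Y(y^0,\tilde y^0)+d_\Y(y^1,\tilde y^1)\le\delta\big\},
\]
and $\Lip(\sigma)=\sup_{\delta>0}\omega_\sigma(\delta)/\delta$.
\end{definition}
We call the Lipschitz constant of a curve its \emph{speed}. Let $K_T(\Lambda,\eps)$ be the infimum of $\Lip(\sigma)$ over all $(\Lambda,\eps)$-interpolations on $\Y_T$.

\subsection{Main Result -- A Tower of Height $T-2$}
\begin{theorem}[Optimal Lipschitz Constant]\label{thm:tower}
Let $d\ge1$ and $\Lambda>1$. There are $c,\eps_0>0$ depending only on $(d,\Lambda)$, and $C$ depending only on $(d,\Lambda,T)$, such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] If $T\ge3$, then
\[
\tow{(T-2)}(c\,\eps^{-d})\le K_T(\Lambda,\eps)\le\tow{(T-2)}(C\eps^{-d}).
\]
Moreover, every $(\Lambda,\eps)$-interpolation on $\Y_T$ satisfies
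\[
\omega_\sigma\big(1/\tow{(T-2)}(c\,\eps^{-d})\big)\ge c\,\eps .
\]
\item[(ii)] If $J$ is the least integer with $\Lambda<2^{J/2}$, then
\[
c\,\eps^{-d/(2J)}\le K_2(\Lambda,\eps)\le C\eps^{-d/2}.
\]
\end{enumerate}
\end{theorem}

Without tolerance, the optimal modulus is determined up to a constant factor. Put
\[
\varpi_2(\delta)=\delta^{2/(d+2)},\qquad \varpi_T(\delta)=\big(\log^{\circ(T-2)}(1/\delta)\big)^{-1/d}\quad(T\ge3).
\]
\begin{theorem}[Optimal Modulus of Continuity]\label{thm:mod}
Let $T\ge3$ and $\Lambda>1$, or let $T=2$ and $1<\Lambda<\sqrt2$. There are $c,C,\delta_0>0$, depending only on $(d,\Lambda,T)$, with the following properties. Every $(\Lambda,0)$-interpolation on $\Y_T$ satisfies $\omega_\sigma\ge c\,\varpi_T$ on $(0,\delta_0]$, and some $(\Lambda,0)$-interpolation satisfies $\omega_\sigma\le C\varpi_T$ there.
\end{theorem}

\begin{remark}[Markov Processes]
An arbitrarily small perturbation makes the values of a process on a tree distinct. The process is then Markov and generates its own filtration. So laws of Markov processes are dense in $\Y_T$. Uniformly continuous interpolations extend to the completion, and hence restricting the inputs to these laws does not improve the rates in Table~\ref{tab}.
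\end{remark}

\subsection{Stability from Quantization}
Both upper bounds follow from the next theorem.

\begin{theorem}[Quantizable Processes Can Be Interpolated Stably]\label{thm:quant}
Let $d,T,N\ge1$ and $\lambda,\eps\in(0,1]$. There is a family of curves $\sigma(y^0,y^1)$ in $\Y_T$, joining any two points $y^0,y^1$ with speed at most
\[
(1+\lambda)\big(\AW(y^0,y^1)+2e_N(y^0)+2e_N(y^1)+\eps\big),
\]
such that, for an absolute constant $C$,
\[
\Lip(\sigma)\le C\,(T/\lambda)^{3/2}\sqrt{\log(4dT^2N/\eps^2)} .
\]
\end{theorem}

\section{Consequences for Geometric Attention}\label{s:att}

\subsection{Mixing Functions}
By \cite[Definition 3.1]{AKP}, a mixing function assigns a point $\eta(w,\mathbf y)$ to weights $w$ in the simplex and values $\mathbf y=(y_1,\dots,y_k)$, in such a way that
\begin{equation}\label{eq:AS}
d_\Y(\eta(w,\mathbf y),y_i)\le C_\eta\Big(\sum_aw_a\,d_\Y(y_a,y_i)^p\Big)^{1/p}\quad\text{for all }i .
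\end{equation}
This condition alone does not restrict the space. Choosing a value $y_b$ that minimizes $\sum_aw_ad_\Y(y_a,y_b)$ always satisfies it with $C_\eta=2$, by the triangle inequality. The geometry enters once we ask for stability.

We say that $\eta$ is \emph{Lipschitz in the weights} if, for some $L$,
\[
d_\Y(\eta(w,\mathbf y),\eta(w',\mathbf y))\le L\operatorname{diam}(\mathbf y)\,\|\sqrt w-\sqrt{w'}\|_2 .
\]
This is weaker than the same condition with $\|w-w'\|_1$. For softmax weights it gives Lipschitz dependence on the logits, uniformly in $k$.

\begin{corollary}[Optimal Mixing Functions]\label{cor:mix}
Let $T\ge3$. There is a mixing function on $\Y_T$, with $C_\eta=5$ and $p=2$, which is Lipschitz in the weights with $L=12$. For small $\delta$, its output moves by at most $C\varpi_T(\delta)$ when each value moves by at most $\delta$, where $C$ does not depend on $k$.

Conversely, every mixing function on $\Y_T$ that is Lipschitz in the weights has modulus at least $c\,\varpi_T(\delta)$ in its values for small $\delta$, already when $k=2$.
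\end{corollary}

For barycenters the instability is present at fixed weights.

\begin{proposition}[Approximate Adapted Barycenters]\label{prop:bar}
There is an absolute $\lambda_0>0$, and there are $c,\eps_0>0$ depending only on $d$, such that the following holds for $T\ge2$ and $0<\eps\le\eps_0$. If $b:\Y_T^2\to\Y_T$ is $K$-Lipschitz and
\[
\AW(b(y^0,y^1),y^0)^2+\AW(b(y^0,y^1),y^1)^2\le\tfrac{1+\lambda_0}2\,\AW(y^0,y^1)^2+\eps^2
\]
for all $y^0,y^1$, then $K^2\ge\tow{(T-2)}(c\,\eps^{-d})$.
\end{proposition}

\subsection{Examples Without the Tower}
In these examples we apply Theorem~\ref{thm:quant} with $\lambda$ fixed and $\eps\le1/2$. The curves have speed $(1+\lambda)\AW+O(\eps)$ on the stated class of inputs.

\begin{example}[Empirical Models]
An adapted empirical measure \cite{BBBW} built from $q$ samples has $e_q=0$. These are the quantizers used in \cite{AKP}. For them, the Lipschitz constant is $O(T^{3/2}\sqrt{\log(dTq/\eps)})$.
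\end{example}

\begin{example}[Lipschitz Kernels]
Suppose that at each time, given the past, the nested law of the future is an $L$-Lipschitz function of the current value. Partition $[0,1]^d$ into $N$ cells of diameter at most $h$, and move the mass in each cell to one point of its support, one time step after another. This gives $e_N\le T(1+L)h$. The Lipschitz constant is therefore $O(T^{3/2}\sqrt{d\log(dT(1+L)/\eps)})$.
\end{example}

\begin{example}[Forgetting the Filtration]
The ordinary Wasserstein space on $[0,1]^{dT}$ is the one-step space in dimension $dT$. Here a Lipschitz constant $O(\sqrt{dT\log(dT/\eps)})$ suffices for all inputs. So the tower is caused by the flow of information.
\end{example}

\section{Discussion}\label{s:disc}
Our results show that a useful stability guarantee in the adapted Wasserstein space needs a quantitative restriction on the information that the processes carry. The Markov property is not enough, whereas a bound on the quantization error is.

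Some questions remain. For $T=2$ and $\Lambda\ge\sqrt2$, the exponents in Theorem~\ref{thm:tower}(ii) do not match. We have treated only the quadratic cost, whose Hilbert structure is used in the upper bound. Finally, our curves use auxiliary randomness, so they lie in the completion $\Y_T$ and need not consist of processes that generate their own filtration.

\section{Proofs}\label{s:proofs}
The constants $c,C$ may change from line to line.

\subsection{Reduction to Cubes of High Dimension}
\begin{lemma}[Packing]\label{lem:pack}
There are $c,r_0>0$, depending only on $d$, such that for $r\le r_0$ and $t\ge1$ the space $\ZZ_t$ contains at least $\tow{(t-1)}(cr^{-d})$ points at mutual distance at least $r$.
\end{lemma}
\begin{proof}
A grid gives $n_1\ge(2r)^{-d}$ points of $\ZZ_1$ with separation $r_1=2r$. Suppose that $\ZZ_t$ contains $n_t\ge q_t$ points with separation $r_t$, where $q_t=2^{t+2}$. Form $b=\lfloor n_t/q_t\rfloor$ disjoint blocks of $q_t$ points, and consider the selections of one point from each block.

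By the Chernoff bound, a random selection agrees with a fixed one in at least $2b/q_t$ blocks with probability at most $e^{-b/(3q_t)}$. A maximal family of selections with fewer pairwise agreements thus has
\[
n_{t+1}\ge\exp\big(n_t/(6q_t^2)\big)
\]
members. The uniform measures on these selections lie in $\Y_t$, which embeds isometrically in $\ZZ_{t+1}$. They have separation $r_{t+1}=r_t(1-2/q_t)^{1/2}$. Since $\sum_t2/q_t=1/2$, we have $r_t\ge r$ for all $t$.

Put $a_t=n_t/(12q_t^2)$, and choose $r_0$ so that $a_1\ge10$. If $a_t\ge10t$, then
\[
a_{t+1}\ge e^{2a_t}/(12q_{t+1}^2)\ge e^{a_t}\ge10(t+1).
\]
So the construction continues, and $n_t\ge\tow{(t-1)}(a_1)$.
\end{proof}

A \emph{weighted cube} is a set $\Omega=[-1,1]^N$ with a norm $(\sum_i\mathfrak w_ix_i^2)^{1/2}$, where $\mathfrak w_i>0$. Its \emph{total weight} is $\mathfrak w=\sum_i\mathfrak w_i$.

\begin{lemma}[Retraction onto a Weighted Cube]\label{lem:cube}
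Let $T\ge2$ and $r\le1$. Suppose that $\ZZ_{T-1}$ contains points $z_1,\dots,z_N$ at mutual distance at least $r$. Let $\Omega$ be a weighted cube with $N$ coordinates, and put $\varrho=r/(4\sqrt{\mathfrak w})$. Then there are a $\varrho$-Lipschitz map $\iota:\PP(\Omega)\to\Y_T$ and a $\varrho^{-1}$-Lipschitz map $\Xi:\Y_T\to\PP(\Omega)$ with $\Xi\circ\iota=\mathrm{id}$.
\end{lemma}
\begin{proof}
After multiplying distances by $\varrho$, we can identify $\Omega$ with $[0,r/2]^N$, with weights $p_i=\mathfrak w_i/\mathfrak w$. Let $z_i(a)$ be obtained by shifting the first real coordinate of $z_i$ by $a$, towards the farther endpoint of $[0,1]$. The map
\[
\iota_0(x)=\sum_ip_i\,\delta_{z_i(x_i)}\in\Y_{T-1}
\]
is $1$-Lipschitz. Let $\psi_i=(r/2-\operatorname{dist}(\cdot,z_i))_+$, and for $y\in\Y_{T-1}$ put
\[
\Xi_0(y)_i=\big(r/2-p_i^{-1/2}\|\psi_i\|_{L^2(y)}\big)_+ .
\]
Then $\Xi_0\circ\iota_0=\mathrm{id}$.

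At each point at most one $\psi_i$ is positive. If $\psi_i(z)$ and $\psi_j(z')$ are positive and $i\ne j$, their sum is at most $\operatorname{dist}(z,z')$. Hence $\sum_i(\psi_i(z)-\psi_i(z'))^2\le\operatorname{dist}(z,z')^2$ for all $z,z'$. Integrating against a coupling and using the triangle inequality in $L^2$, we see that $\Xi_0$ is $1$-Lipschitz. Let $\iota$ and $\Xi$ be the push-forwards under $x\mapsto(0,\iota_0(x))$ and $(a,y)\mapsto\Xi_0(y)$.
\end{proof}

\subsection{Instability from Nested Codes}
\begin{proposition}[Instability on Weighted Cubes]\label{prop:code}
Let $J$ be an integer and $1\le\Lambda<2^{J/2}$. There are $\mathfrak w,\eps_1,c,C,n_0>0$, depending only on $(\Lambda,J)$, with the following property. For every integer $n\ge n_0$ there is a weighted cube $\Omega$, with total weight $\mathfrak w$ and at most $Cn^J$ coordinates, such that every $(\Lambda,\eps_1)$-interpolation on $\PP(\Omega)$ satisfies $\omega_\sigma(C/\sqrt n)\ge c$.
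\end{proposition}
\begin{proof}
Choose $\kappa\in(0,1)$ and $\eps_1$ small, and $B$ large, so that with $\theta=\kappa^2/8$ the numbers
\[
L=2\Lambda\Big(\frac{1+\theta}2\Big)^{J/2}+\eps_1,\qquad A=(1-\kappa)^{-J}\Big(1+\frac{4J}{B^2}\Big)^{1/2}
\]
satisfy $LA<2$. No constant below depends on $n$.

Let $m=\lceil3n/\theta^2\rceil$. Inner products and norms on $\R^n$ and $\R^m$ are normalized so that sign vectors have norm one. Products of vectors are coordinatewise. By Hoeffding's inequality and a union bound, a random choice gives codewords $\hat z\in\{\pm1\}^m$, for $z\in\{\pm1\}^n$, with
\[
|\langle\hat z,\hat w\rangle|\le\theta\qquad(z\ne w).
\]

\textbf{Step 1 -- The Inputs:}
Let $\Omega_0=[-1,1]$ and $\Omega_j=[-1,1]^n\times\Omega_{j-1}^m$, with
\[
|x|^2=B^2|v|^2+\frac1m\sum_{i=1}^m|x_i|^2\qquad\text{for }x=(v,x_1,\dots,x_m).
\]
Then $\Omega=\Omega_J$ has total weight $1+JB^2$ and at most $(J+1)m^J$ coordinates. A point of $\Omega$ has $m^{J-j}$ components in $\Omega_j$, which we call its \emph{level-$j$ components}.

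The inputs depend on a parameter $U=(U_1,\dots,U_J)$, with $U_j\in\{\pm1\}^n$. Let $\mu_0^\pm=\delta_{\pm1}$. To sample from $\mu_j^\pm\in\PP(\Omega_j)$, draw $z\in\{\pm1\}^n$ uniformly. Set $v=z$ for the sign $-$, and $v=zU_j$ for the sign $+$. Given $z$, draw the $x_i$ independently from $\mu_{j-1}^{\hat z_i}$.

Couple $\mu_j^-$ and $\mu_j^+$ so that the vectors $v$ agree. The two codewords then differ in at most a fraction $(1+\theta)/2$ of positions. Couple the $x_i$ optimally in those positions and identically in the others. By induction,
\begin{equation}\label{eq:close}
\W(\mu_J^-,\mu_J^+)^2\le4\Big(\frac{1+\theta}2\Big)^J .
\end{equation}
If $U'$ differs from $U$ only in at most $k$ coordinates of one $U_j$, then using the same draws $z$ throughout gives
\begin{equation}\label{eq:pert}
\W\big(\mu_J^\pm(U),\mu_J^\pm(U')\big)\le2B\sqrt{k/n}.
\end{equation}

\textbf{Step 2 -- A Decoder:}
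We define Lipschitz functions $f_j:\Omega_j\to[-1,1]$, which depend only on $U_1,\dots,U_j$. Let $f_0(x)=x$. For $x=(v,x_1,\dots,x_m)\in\Omega_j$, put
\begin{gather*}
a_z(x)=\frac1m\sum_{i=1}^m\hat z_i\,f_{j-1}(x_i),\\
F^-(x)=\max_z\big(a_z(x)-\kappa-2|v-z|\big),\\
F^+(x)=\max_z\big(a_z(x)-\kappa-2|v-zU_j|\big),\\
f_j=\frac{(F^+)_+-(F^-)_+}{1-\kappa},\qquad E_j=\{F^-\ge0\}\cap\{F^+\ge0\}.
\end{gather*}
Call $U$ \emph{good} if $|U_j-(1,\dots,1)|\ge1/2$ for all $j$. For large $n$, at least half of all $U$ are good.

If $U$ is good, then $f_j=\pm1$ on the support of $\mu_j^\pm$. Indeed, by induction a sample with label $z$ has $a_w=\langle\hat z,\hat w\rangle$. So $F^\pm=1-\kappa$. In $F^\mp$, the term $z$ is negative because $2|z-zU_j|\ge1$, and the other terms are negative because $\theta<\kappa$.

Let $G_j(x)=\limsup_{x'\to x}|f_j(x')-f_j(x)|/|x'-x|$. Each of $F^\pm$ changes by at most
\[
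2|v-v'|+\frac1m\sum_i|f_{j-1}(x_i)-f_{j-1}(x_i')|
\]
between $x$ and $x'$. If $x\notin E_j$, one of them is negative near $x$. By the Cauchy--Schwarz inequality,
\[
G_j(x)^2\le\frac{(1+\mathbf 1_{E_j}(x))^2}{(1-\kappa)^2}\Big(\frac4{B^2}+\frac1m\sum_iG_{j-1}(x_i)^2\Big).
\]
In particular, each $f_j$ is $C$-Lipschitz. Let $\epsilon_j(x)$ be the fraction of the level-$j$ components of $x\in\Omega$ that lie in $E_j$. Iterating the last inequality gives
\begin{equation}\label{eq:slope}
G_J^2\le A^2+C\sum_{j=1}^J\epsilon_j .
\end{equation}

\textbf{Step 3 -- Short Paths Visit the Sets $E_j$:}
Let $\rho^U_s=\sigma_s(\mu_J^-,\mu_J^+)$. By \eqref{eq:close}, this curve has speed at most $L$. By the superposition principle \cite{Lis}, there is a random absolutely continuous curve $(x_s)$ in $\Omega$ with $x_s\sim\rho_s^U$ and $\E\int_0^1|\dot x_s|^2ds\le L^2$. For good $U$,
\[
2=\E\big[f_J(x_1)-f_J(x_0)\big]\le L\Big(\int_0^1\!\!\int G_J^2\,d\rho_s^U\,ds\Big)^{1/2}.
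\]
Since $LA<2$, \eqref{eq:slope} bounds $\sum_j\int_0^1\!\int\epsilon_j\,d\rho^U_s\,ds$ below by a positive constant. Now let $U$ be uniformly distributed. There are $j$, $s$ and a constant $c_1>0$ such that $\rho^U=\rho_s^U$ satisfies
\begin{equation}\label{eq:visit}
\E_U\int\epsilon_j\,d\rho^U\ge c_1 .
\end{equation}

\textbf{Step 4 -- Every Family Satisfying \eqref{eq:visit} Is Unstable:}
For $x\in\Omega_j$, let $\ell$ be the number of $z$ with $a_z(x)>\kappa/2$. Summing over these $z$ gives
\[
\ell\kappa/2\le\Big|\sum\hat z\Big|\le(\ell+\ell^2\theta)^{1/2},
\]
so $\ell\le8/\kappa^2$. Put $\chi_z=(2a_z/\kappa-1)_+$ and
\[
q_\xi(x)=\sum_z\chi_z(x)\,\chi_{z\xi}(x),\qquad\xi\in\{\pm1\}^n .
\]
Each $\chi_z$ is bounded by $C$ and $C$-Lipschitz, and at most $8/\kappa^2$ of them are nonzero at any point. Hence $q=(q_\xi)$ is bounded by $C$ and $C$-Lipschitz as a map into $\ell^1(\{\pm1\}^n)$ with the counting measure. It does not depend on $U_j$.

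If $x\in E_j$, there are $z,w$ with $a_z,a_w\ge\kappa$, $|v-z|\le1/2$ and $|v-wU_j|\le1/2$. Then $|z-wU_j|\le1$. So $\xi=zw$ differs from $U_j$ in at most $n/4$ coordinates, and $q_\xi(x)\ge1$.

Average $q$ over the level-$j$ components and integrate against $\rho^U$. This gives a measure $Q^U$ on $\{\pm1\}^n$ of mass at most $C$. By \eqref{eq:visit},
\begin{equation}\label{eq:near}
\E_U\,Q^U\big(\{\xi:\ \xi\text{ differs from $U_j$ in at most $n/4$ coordinates}\}\big)\ge c_1 .
\end{equation}
If $U$ and $U'$ differ only in their $j$-th entry, then
\begin{equation}\label{eq:Qlip}
\|Q^U-Q^{U'}\|_1\le C\,\W(\rho^U,\rho^{U'}).
\end{equation}

Let $S$ be an independent, uniformly chosen set of $k$ coordinates. Obtain $U'$ by resampling the coordinates of $U_j$ in $S$. Let $H$ be the set of $\xi$ that differ from $U_j$ in at most $3k/8$ of the coordinates in $S$. By Markov's inequality, each $\xi$ counted in \eqref{eq:near} lies in $H$ with probability at least $1/3$. Thus $\E\,Q^U(H)\ge c_1/3$.

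On the other hand, given $(U',S)$, the restriction of $U_j$ to $S$ is uniform. Hoeffding's inequality gives $\E\,Q^{U'}(H)\le Ce^{-k/32}$. Fix $k$ so that this is at most $c_1/6$, and take $n_0\ge k$. By \eqref{eq:Qlip}, some pair $U,U'$ has $\W(\rho^U,\rho^{U'})\ge c$. Together with \eqref{eq:pert}, this proves the proposition.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:tower} and~\ref{thm:mod}]
Let $\sigma$ be a $(\Lambda,\eps)$-interpolation on $\Y_T$, and let $J$ be the least integer with $\Lambda<2^{J/2}$. Take $\mathfrak w,\eps_1$ from Proposition~\ref{prop:code}, and set $r=4\sqrt{\mathfrak w}\,\eps/\eps_1$. For small $\eps$, Lemma~\ref{lem:pack} gives at least $N=\tow{(T-2)}(c\eps^{-d})$ points with separation $r$ in $\ZZ_{T-1}$.

We can therefore apply Lemma~\ref{lem:cube} to the cube of Proposition~\ref{prop:code}, with some $n\ge cN^{1/J}$ and with $\varrho=\eps/\eps_1$. The map $\Xi\circ\sigma_s\circ(\iota\times\iota)$ is a $(\Lambda,\eps_1)$-interpolation on $\PP(\Omega)$. Consequently,
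\begin{equation}\label{eq:lower}
\omega_\sigma\big(C\eps N^{-1/(2J)}\big)\ge c\,\eps,\qquad \Lip(\sigma)\ge cN^{1/(2J)},
\end{equation}
with constants independent of $T$. For $T=2$ this is the required bound.

For $x\ge a\ge1$, induction on $k$ gives $\tow k(x/a)\le\tow k(x)/a$. Hence also $\tow k(x/a)\le(\tow k(x))^{1/a}$ for $k\ge1$. So, for $T\ge3$, the power and the prefactors in \eqref{eq:lower} can be absorbed into the constant at the top of the tower, uniformly in $T$. This proves the lower bounds of Theorem~\ref{thm:tower}.

A $(\Lambda,0)$-interpolation satisfies \eqref{eq:lower} for every small $\eps$. Choosing $\eps$ to be a small multiple of $\varpi_T(\delta)$ gives the lower bound of Theorem~\ref{thm:mod}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bar}]
Use the construction above with $J=1$ and $B=4$, and put $\rho^U=\Xi(b(\iota\mu_1^-,\iota\mu_1^+))$. Glue optimal couplings to obtain $x^\pm\sim\mu_1^\pm$ and $x\sim\rho^U$, and let $\bar x=(x^-+x^+)/2$. By the parallelogram law and \eqref{eq:close},
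\[
\E|x^--x^+|^2+4\,\E|x-\bar x|^2\le2(1+\lambda_0)(1+\theta)+2\eps_1^2 .
\]
For good $U$ we have $|x^--x^+|^2\ge2-2\theta+|v^--v^+|^2$. This follows from the code if the labels differ, and from $|v^--v^+|\ge1/2$ and $B=4$ if they agree. Thus $\E|v^--v^+|^2+\E|x-\bar x|^2$ tends to zero with $(\lambda_0,\kappa,\eps_1)$.

The functions $F^\pm$ are $2$-Lipschitz, and $F^\pm(\bar x)\ge(1-\theta)/2-\kappa-|v^--v^+|$. So, for small absolute constants $\lambda_0,\kappa,\eps_1$, we have $\rho^U(E_1)\ge1/2$. This gives \eqref{eq:visit} with $c_1=1/4$. Step~4 yields $K^2\ge cn$, and we conclude as in the preceding proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}
The next lemma lets us move mass between curves through a common endpoint. The cost is quadratic in the change of mass.

\begin{lemma}[Reweighting Curves]\label{lem:star}
Let $\zeta_a$ be finitely many curves on $[0,1]$ with a common starting point and with speeds at most $L_a$. Let $\nu\in\PP([0,1])$ have a $\beta^{-1}$-Lipschitz quantile function $Q$ with $Q(0)=0$. If $w,w'$ are nonnegative vectors with the same sum, then
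\[
\W\Big(\sum_aw_a(\zeta_a)_\#\nu,\ \sum_aw'_a(\zeta_a)_\#\nu\Big)^2\le\frac2\beta\sum_aL_a^2\,\frac{(w_a-w'_a)^2}{\max(w_a,w'_a)} .
\]
Here $0/0=0$, and the last fraction is at most $4(\sqrt{w_a}-\sqrt{w_a'})^2$.
\end{lemma}
\begin{proof}
Suppose that $w_a>w_a'$, and put $e=1-w'_a/w_a$. For $t\in[0,1]$, move $Q(t)$ to $Q((t-e)_+/(1-e))$. This transports $w_a\nu$ to $w'_a\nu+(w_a-w'_a)\delta_0$.

The displacement lies between $0$ and $Q(t)-Q((t-e)_+)$. The latter function is at most $e/\beta$, and its integral is at most $e$. So the squared cost along $\zeta_a$ is at most $w_aL_a^2e^2/\beta$.

Do this for all such $a$, and do the same to the second measure for all $a$ with $w_a'>w_a$. The two resulting measures coincide. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
It suffices to treat $\lambda\le1/6$ and to obtain the factor $1+C\lambda$ in the speed. We may build the curves from $\R^d$-valued processes, since projecting all values onto the cube is $1$-Lipschitz for $\AW$. Set
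\[
\tau=\frac{\eps^2}{2dT^2},\qquad M=\frac{2N}\tau,\qquad\gamma=\frac\lambda{T\log M},\qquad\beta=\frac\lambda T .
\]

\textbf{Step 1 -- A Regularized Bicausal Problem:}
Let $X=(X^0,X^1)$ be a pair of processes on two trees, with $\|X\|^2=\|X^0\|^2+\|X^1\|^2$. The pairs $\alpha=(i,j)$ of nodes of equal depth form a tree, with $p(\alpha)=p(i)p(j)$ and $P(\alpha)=P(i)P(j)$. Sums over $\alpha'=(i',j')$ run over the children of $\alpha$.

A function $h$ on non-root pairs is \emph{admissible} if $M^{-1}\le h\le M$ and, at each non-leaf pair, $(p(\alpha')h(\alpha'))_{\alpha'}$ couples the two transition laws. Let $g(\alpha)$ be the product of $h$ along the path to $\alpha$. In terms of $g$ the constraints are linear, so these functions $g$ form a nonempty compact convex set $\mathcal G$.

For a pair of processes $Z$ on the same trees, let $c_\alpha=|Z^0(i)-Z^1(j)|^2$, with $c_{\rm root}=0$. Define
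\[
\mathcal C(Z,g)=\sum_\alpha P(\alpha)g(\alpha)\,c_\alpha,\qquad\Phi(Z,g)=\sum_\alpha P(\alpha)g(\alpha)^{1+\gamma}c_\alpha .
\]
Since $e^{-\lambda}\le g^\gamma\le e^\lambda$, the function $\Phi(\cdot,g)$ is a nonnegative quadratic form bounded by $3\|\cdot\|^2$. Hence
\[
\Psi_X(Z,g)=\Phi(Z,g)-\|Z-X\|^2/\lambda
\]
has Hessian at most $-1/\lambda$ in $Z$, and it is convex in $g$. By the minimax theorem it has a saddle point $(Z,g)$. This means that $g$ minimizes $\Phi(Z,\cdot)$ on $\mathcal G$ and that
\begin{equation}\label{eq:foc}
Z=X+\tfrac\lambda2\nabla_Z\Phi(Z,g).
\end{equation}
It follows that $\|Z-X\|\le\sqrt3\,\lambda\,\Phi(Z,g)^{1/2}$. For any $g^\circ\in\mathcal G$ we also have $\Phi(Z,g)^{1/2}\le\Phi(X,g^\circ)^{1/2}+\sqrt3\,\|Z-X\|$. Therefore
\begin{equation}\label{eq:opt}
\Phi(Z,g)^{1/2}\le(1+C\lambda)\,\mathcal C(X,g^\circ)^{1/2}.
\end{equation}

Let $(\tilde Z,\tilde g)$ be a saddle point for another input $\tilde X$ on the same trees. Strong concavity gives
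\begin{align*}
\Psi_X(\tilde Z,g)&\le\Psi_X(Z,g)-\|Z-\tilde Z\|^2/(2\lambda),\\
\Psi_{\tilde X}(Z,\tilde g)&\le\Psi_{\tilde X}(\tilde Z,\tilde g)-\|Z-\tilde Z\|^2/(2\lambda).
\end{align*}
Adding these and using $\Phi(\tilde Z,g)\ge\Phi(\tilde Z,\tilde g)$, we obtain
\[
\lambda\big(\Phi(Z,\tilde g)-\Phi(Z,g)\big)+\|Z-\tilde Z\|^2\le2\langle Z-\tilde Z,X-\tilde X\rangle .
\]
The first term is nonnegative, so
\begin{equation}\label{eq:gap}
\|Z-\tilde Z\|\le2\|X-\tilde X\|,\qquad\Phi(Z,\tilde g)-\Phi(Z,g)\le\|X-\tilde X\|^2/\lambda .
\end{equation}

\textbf{Step 2 -- Strong Convexity at Each Node:}
Define $V(\alpha)=c_\alpha+\sum_{\alpha'}p(\alpha')h(\alpha')^{1+\gamma}V(\alpha')$, so that $V({\rm root})=\Phi(Z,g)$. Multiply this equation by $P(\alpha)\tilde g(\alpha)^{1+\gamma}$ and sum over $\alpha$. For any $g,\tilde g\in\mathcal G$, this gives
\begin{equation}\label{eq:pd}
\Phi(Z,\tilde g)-\Phi(Z,g)=\sum_\alpha P(\alpha)\tilde g(\alpha)^{1+\gamma}\sum_{\alpha'}p(\alpha')V(\alpha')\big(\tilde h(\alpha')^{1+\gamma}-h(\alpha')^{1+\gamma}\big).
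\end{equation}
We may change $h$ at the children of one pair at a time. Hence $g$ minimizes $\Phi(Z,\cdot)$ if and only if every inner sum is nonnegative for every admissible $\tilde h$.

For the saddle point, we combine first-order optimality at each pair with Taylor's formula. The second derivative of $x^{1+\gamma}$ between $h$ and $\tilde h$ is at least $\gamma M^{-\gamma}/\max(h,\tilde h)$. Also, $\tilde g(\alpha)^\gamma M^{-\gamma}\ge e^{-\lambda}$ at non-leaf pairs. Thus
\begin{equation}\label{eq:strong}
\Phi(Z,\tilde g)-\Phi(Z,g)\ge\frac{\gamma e^{-\lambda}}2\sum_\alpha P(\alpha)\tilde g(\alpha)D(\alpha),
\end{equation}
where
\[
D(\alpha)=\sum_{\alpha'}p(\alpha')V(\alpha')\frac{(h(\alpha')-\tilde h(\alpha'))^2}{\max(h(\alpha'),\tilde h(\alpha'))}.
\]

\textbf{Step 3 -- The Curve:}
Let $\xi$ be uniform on $[-1,1]$ with probability $\beta$, and zero otherwise. For $u\in[0,1]$, let $\nu_u$ be the law of $u+\xi\min(u,1-u)$. Then $\nu_0=\delta_0$, $\nu_1=\delta_1$, and
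\[
\W(\nu_u,\nu_{u'})^2\le(1+\beta/3)|u-u'|^2 .
\]
For $u\le1/2$, the measure $\nu_u$ satisfies the hypothesis of Lemma~\ref{lem:star}. For $u\ge1/2$, its reflection does.

Starting from the constant curve in $\Y_0$ at the leaves, define backwards
\begin{align*}
\zeta_{\alpha'}(u)&=\big((1-u)Z^0(i')+uZ^1(j'),\ S_{\alpha'}(u)\big),\\
S_\alpha(u)&=\sum_{\alpha'}p(\alpha')h(\alpha')\,(\zeta_{\alpha'})_\#\nu_u .
\end{align*}
In words, the interpolation parameter is slightly randomized at each time step. By the marginal constraints and induction, $S_{(i,j)}(0)$ is the nested law of $Z^0$ after node $i$, and $S_{(i,j)}(1)$ is that of $Z^1$ after node $j$. Moreover,
\[
\Lip(\zeta_\alpha)^2\le c_\alpha+\Lip(S_\alpha)^2,\qquad\Lip(S_\alpha)^2\le(1+\tfrac\beta3)\sum_{\alpha'}p(\alpha')h(\alpha')\Lip(\zeta_{\alpha'})^2 .
\]
Since $h\le M^\gamma h^{1+\gamma}$ and $((1+\beta/3)M^\gamma)^T\le e^{2\lambda}$, induction gives
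\begin{equation}\label{eq:lipS}
\Lip(\zeta_\alpha)^2\le e^{2\lambda}V(\alpha),\qquad\Lip(S_{\rm root})^2\le e^{2\lambda}\Phi(Z,g).
\end{equation}

The curve $\sigma$ has three parts. It moves $X^0$ linearly to $Z^0$ in time $2\lambda$, follows $S_{\rm root}$ in time $1-4\lambda$, and moves $Z^1$ linearly to $X^1$ in time $2\lambda$. By Step~1 and \eqref{eq:lipS}, its speed is at most
\begin{equation}\label{eq:speed}
(1+C\lambda)\min_{g^\circ\in\mathcal G}\mathcal C(X,g^\circ)^{1/2}.
\end{equation}

\textbf{Step 4 -- Stability on Fixed Trees:}
Let $\tilde S$ be built from $(Z,\tilde g)$, and put $R(\alpha)=\sup_u\W(S_\alpha(u),\tilde S_\alpha(u))$. We pass from $S_\alpha(u)$ to $\tilde S_\alpha(u)$ by changing first the weights and then the curves.

Suppose that $u\le1/2$. For fixed $i'$, the curves $\zeta_{(i',j')}$ have a common starting point. Their total weight is $p(i')$ under both $h$ and $\tilde h$. We apply Lemma~\ref{lem:star} for each $i'$ and add the costs. If $u\ge1/2$, we fix $j'$ instead and reverse the curves. With \eqref{eq:lipS}, this gives
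\[
R(\alpha)\le\Big(\frac{2e^{2\lambda}}\beta D(\alpha)\Big)^{1/2}+\Big(\sum_{\alpha'}p(\alpha')\tilde h(\alpha')R(\alpha')^2\Big)^{1/2}.
\]
Apply Minkowski's inequality at each depth, with weights $P\tilde g$, and then the Cauchy--Schwarz inequality over the $T$ depths. By \eqref{eq:strong} and \eqref{eq:gap},
\[
R({\rm root})^2\le\frac{2e^{2\lambda}T}\beta\sum_\alpha P(\alpha)\tilde g(\alpha)D(\alpha)\le\frac{8T}{\beta\gamma\lambda}\|X-\tilde X\|^2 .
\]
Next replace $Z$ by $\tilde Z$, keeping $\tilde g$. Coupling the nodes and the interpolation parameters identically shows that this moves the curve by at most $\|Z-\tilde Z\|$. The two linear parts move by at most $2\|X-\tilde X\|$. Hence the curves for $X$ and $\tilde X$ are uniformly within
\begin{equation}\label{eq:stab}
C\,(T/\lambda)^{3/2}\sqrt{\log M}\;\|X-\tilde X\| .
\end{equation}

\textbf{Step 5 -- Independence of the Trees:}
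Refine both trees, and pull back $X$, $Z$ and $h$. The function $V$ is pulled back as well, and the curve is unchanged. We claim that we still have a saddle point.

The first component of \eqref{eq:foc} reads
\[
Z^0(i)=X^0(i)+\lambda\sum_jP(j)g(i,j)^{1+\gamma}\big(Z^0(i)-Z^1(j)\big),
\]
where $j$ runs over the nodes at the depth of $i$. This is preserved, and so is the second component. At a refined pair, average any admissible competitor over the fibers of the refinement. The result is admissible at the original pair. By Jensen's inequality, averaging does not increase the inner sum in \eqref{eq:pd}. So these sums remain nonnegative, which proves the claim.

By \eqref{eq:common}, we can now apply \eqref{eq:stab} to inputs on arbitrary trees, with $\|X-\tilde X\|$ replaced by $\AW([X^0],[\tilde X^0])+\AW([X^1],[\tilde X^1])$. In particular, the curve depends only on the two nested laws. It extends by continuity to $\Y_T^2$, with the stated Lipschitz constant.

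\textbf{Step 6 -- Estimating the Speed:}
First let $\hat X^0,\hat X^1$ be $[0,1]^d$-valued processes on trees with at most $N$ children per node. At each pair, let $\pi$ be the optimal coupling from Section~\ref{ss:trees}, and put
\[
\pi^\circ(i',j')=(1-\tau)\,\pi(i',j')\,\mathbf 1_{\{p(i')\ge\tau/N\}} .
\]
The missing mass lies in $[\tau,2\tau]$. The two missing marginals have densities in $[\tau,1]$ with respect to the transition laws. Add to $\pi^\circ$ their product, divided by the missing mass. The resulting coupling has density between $\tau/2$ and $(N+1)/\tau$, so these couplings define some $g^\circ\in\mathcal G$.

The corresponding law on pairs of paths is the sum of a submeasure of the optimal law and a remainder of mass at most $2T\tau$. The cost of a pair of paths is at most $dT$. Hence
\[
\mathcal C(\hat X,g^\circ)\le\AW([\hat X^0],[\hat X^1])^2+\eps^2 .
\]

Now let $X^0,X^1$ be arbitrary $[0,1]^d$-valued processes on trees. For $b=0,1$, use \eqref{eq:common} to place $X^b$ and $\hat X^b$ on a common refinement, and pull back $g^\circ$. By the triangle inequality,
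\[
\mathcal C(X,g^\circ)^{1/2}\le\AW([X^0],[X^1])+2\sum_{b=0,1}\AW([X^b],[\hat X^b])+\eps .
\]
Insert this in \eqref{eq:speed} and take the infimum over $\hat X$. The resulting bound extends to $\Y_T^2$, because $e_N$ is continuous.
\end{proof}

\subsection{Proofs of the Upper Bounds}
From now on, constants may depend on $(d,\Lambda,T)$.

\begin{lemma}[Uniform Quantization]\label{lem:net}
For $0<\eps\le1$ there is $N\le\tow{(T-1)}(C\eps^{-d})$ such that $e_N\le\eps$ on $\Y_T$.
\end{lemma}
\begin{proof}
Let $\mathcal D_l$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-l}$, and let $h=2^{-L}$. The multiscale estimate \cite[Proposition 1]{WB} gives
\[
\W(\mu,\nu)^2\le C\Big(4^{-L}+\sum_{l=1}^L4^{-l}\sum_{Q\in\mathcal D_l}|\mu(Q)-\nu(Q)|\Big).
\]
The probability vectors on $\mathcal D_l$ can be covered by $(3\cdot8^{L-l})^{2^{ld}}$ balls of radius $8^{l-L}$ in $\ell^1$. Two measures that lie in the same ball at every level are within $Ch$. Since $\sum_{l\le L}2^{ld}(1+L-l)\le C2^{Ld}$, the space $\Y_1$ has a $Ch$-net of size at most $\exp(Ch^{-d})$. We may take its members to be supported on a grid of $Ch^{-d}$ points.

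Suppose that $\Y_t$ has a $Ch$-net of $n_t$ nested laws on trees. Its product with the grid has $N_{t+1}\le Ch^{-d}n_t$ points. The measures on this product are $Ch$-dense in $\Y_{t+1}$. An $h^2$-net of them in $\ell^1$ is a $Ch$-net of $\Y_{t+1}$, and it can be chosen with $n_{t+1}\le(3/h^2)^{N_{t+1}}$ members. By induction, $n_t\le\tow t(Ch^{-d})$, and the trees involved have at most $\tow{(t-1)}(Ch^{-d})$ children per node. Choose $h$ to be a small multiple of $\eps$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:tower}]
Apply Lemma~\ref{lem:net} and Theorem~\ref{thm:quant} with $\eps/10$ in place of $\eps$, and with $\lambda=\min(1,\Lambda-1)$. For $T\ge2$ and $0<\eps\le1$, we obtain a $(\Lambda,\eps)$-interpolation with
\begin{equation}\label{eq:upper}
\Lip(\sigma)^2\le\tow{(T-2)}(C\eps^{-d}).
\end{equation}
This implies both bounds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mod}]
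Fix a small $\lambda>0$. For each integer $l$ with $2^{-l}\le2\sqrt{dT}$, let $\sigma^l$ be a $(1+\lambda,\lambda2^{-l})$-interpolation satisfying \eqref{eq:upper}. Let $\phi(x)=\cos(\pi x/2)$ on $[-1,1]$, and $\phi=0$ elsewhere.

For $D=\AW(y^0,y^1)>0$, the weights $w_l=\phi(l+\log_2D)^2$ sum to one. They vanish unless $D/2<2^{-l}<2D$. With $\nu_s$ as in Step~3 above, but now with $\beta=\lambda$, define the mixture
\[
\sigma_s(y^0,y^1)=\sum_lw_l\int\sigma^l_u(y^0,y^1)\,\nu_s(du).
\]
For $D=0$ use the constant curve. The speed is at most $(1+\lambda/3)^{1/2}(1+3\lambda)D$, which is at most $\Lambda D$ for small $\lambda$.

Consider two inputs at distance at most $\delta$, with endpoint distances $D$ and $\tilde D$. Let $r\ge\delta$. If $\min(D,\tilde D)\le2r$, the speed bound shows that the outputs are within $Cr$. Otherwise $|\log_2D-\log_2\tilde D|\le C\delta/D$. By Lemma~\ref{lem:star}, changing the weights then moves the output by at most $C\delta$. Only indices with $2^{-l}\ge r$ occur, so \eqref{eq:upper} controls the change of the curves. Therefore
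\[
\omega_\sigma(\delta)\le Cr+\delta\,\big(\tow{(T-2)}(Cr^{-d})\big)^{1/2}.
\]
For $T=2$, take $r=\delta^{2/(d+2)}$. For $T\ge3$, take $r$ to be a large multiple of $\varpi_T(\delta)$, so that the second term is at most $\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $\sigma$ be the $(2,0)$-interpolation of Theorem~\ref{thm:mod}, and define
\[
\eta(w,\mathbf y)=\sum_{a,b}w_aw_b\int_0^1\sigma_s(y_a,y_b)\,ds .
\]
We have $\AW(\sigma_s(y_a,y_b),y_i)\le3\AW(y_a,y_i)+2\AW(y_b,y_i)$. Convexity and Minkowski's inequality give \eqref{eq:AS} with $C_\eta=5$ and $p=2$. Convexity also bounds the modulus in the values by $\omega_\sigma(2\delta)\le C\varpi_T(\delta)$.

To change the weights, first replace $w_b$ by $w'_b$ for each fixed $a$. Then reverse the curves, and replace $w_a$ by $w'_a$ for each fixed $b$. By Lemma~\ref{lem:star} with $\beta=1$, each step costs at most $\sqrt{32}\,\operatorname{diam}(\mathbf y)\|\sqrt w-\sqrt{w'}\|_2$. So $L=12$ suffices.

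Conversely, let $\eta$ be Lipschitz in the weights with constant $L\ge1$. Then
\[
s\mapsto\eta\big((\cos^2\tfrac{\pi s}2,\ \sin^2\tfrac{\pi s}2),(y^0,y^1)\big)
\]
is a $(\pi L/2,0)$-interpolation, and Theorem~\ref{thm:mod} applies.
\end{proof}

\end{document}
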